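# Optimal Learning of Stealth Attacks on Linearized State Estimation over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker holds $k$ past samples from a grid with $n$ Gaussian state variables and attacks for $T$ time steps. The operator knows the statistics of the grid but not the attacker's samples. We characterize the smallest data integrity cost over all attack constructions, including those that know the covariance spectrum, when the cost is averaged over the unknown eigenbasis.

For attacks that overwrite the measurements, and for $k/n$ bounded below by a constant larger than one, a single tuning-free construction is optimal up to $O(k^{-1/2}\log^{3/2}n)$ per state variable and time step. This holds uniformly over all covariance matrices and all horizons $T>k$. For additive attacks the same holds up to a further term that vanishes as the smallest signal-to-noise ratio grows.

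When $k/n\to\beta>1$, $T/n\to\tau>\beta$, and the spectrum converges within a compact subset of $(0,\infty)$, the optimal overwriting cost is $n^2(r+o(1))$ for an explicit variational expression $r$. The constant $r$ is positive unless the limiting spectrum is a point mass. It is also the optimal false alarm exponent of the operator, and it is attained by a detector that uses only the ordered sample eigenvectors of the received data.

**Index Terms:** Data injection attack, information-theoretic stealth attacks, statistical learning, sample amplification, random matrix theory, error exponent.

## I. Introduction

Data injection attacks (DIAs) mislead the state estimator of a power system by tampering with its measurements [1], [2]. The information-theoretic stealth attacks of [3] minimize a *data integrity* cost. This cost adds the information that the operator obtains about the state to the Kullback-Leibler (KL) divergence between attacked and nominal measurements. The optimal attack depends on the covariance of the state variables, which an attacker has to learn from historical data.

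Sun, Esnaola, Tulino, and Poor [4], [5] analyze the Gaussian attack built from the sample covariance matrix. In [5] they obtain its asymptotic ergodic cost and use it to advise operators on how much data can be shared. Such advice calls for a converse, because an attacker can use any construction. It also depends on the duration of the attack. An attacker with $k$ samples can replay them [6] and lose nothing for $k$ steps. The question is what the best attacker can do after that.

Manufacturing $T$ samples from $k$ is known in statistics as sample amplification [7]. The closest work is by Axelrod, Garg, Han, Sharan, and Valiant [8]. For Gaussians with unknown covariance, they show that a small constant total variation error permits $T-k=\Theta(k/n)$ in the worst case. Their method transforms the sufficient statistic and redraws the data conditionally on it. This method is reused in [9], [10] and here. Their bounds give the order of a threshold. They do not give the optimal error beyond it, its dependence on the covariance, or the optimal transformation.

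This paper determines all three for the KL divergence, to leading order, when $k/n$ is bounded below by a constant larger than one. The optimal attack keeps the sample eigenvectors and replaces the sample eigenvalues $\lambda_i$ by the positive increasing solution $f$ of

$$\frac{T-n-1}{f_i}+\sum_{j\ne i}\frac{2}{f_i-f_j}=\frac{k-n-1}{\lambda_i}+\sum_{j\ne i}\frac{2}{\lambda_i-\lambda_j},\qquad i=1,\dots,n. \tag{1}$$

The results are as follows.

- Theorem 2 shows that this attack nearly matches any attacker who is told the population eigenvalues but not the eigenbasis. The bound is non-asymptotic and holds for every positive definite covariance.
- Theorem 3 and Corollary 1 give the limiting cost for bounded, convergent spectra when $k$, $T$, and $n$ grow proportionally. Unless the limiting spectrum is flat, the cost is positive for every $\tau>\beta$.
- Theorem 4 gives, in the same regime, one detector that is exponentially optimal against all overwriting attacks.

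For the additive attacks of [5], the cost is determined up to $\frac12\log(1+1/\mathrm{SNR}_{\min})$ per state variable and step, where $\mathrm{SNR}_{\min}$ is the smallest eigenvalue of the signal covariance divided by the noise variance.

Several tools come from earlier work. The right-hand side of (1) is Stein's estimate of the precision eigenvalues, and the integration by parts behind it is due to Stein and Haff [11], [12]. Its large-dimensional limit is found in [13], [14], and the benchmark with known eigenvalues is studied for covariance estimation in [15]. Equations like (1) go back to Stieltjes' electrostatics [16], and our limiting functional is a half-line relative of the free moment measure functional [17]. The leverage score computation in Lemma 1 is familiar from volumetric barriers [18]. The main new step is a convexity property of the equilibrium problem, which turns the likelihood ratio of our attack into a converse for every attack.

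Section II describes the model. Section III reduces it to a learning problem and collects auxiliary results from random matrix theory (RMT) and potential theory. Section IV characterizes the optimal cost, Section V treats detection, and Section VI concludes.

## II. System Model

### A. Bayesian Framework with Linearized Measurements

As in [5], the measurements at each time step are

$$Y^m=\mathbf HX^n+Z^m,\qquad X^n\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{XX}),\qquad Z^m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$

States and noise are independent of each other and across time. The Jacobian $\mathbf H$ has rank $n$, the matrix $\boldsymbol\Sigma_{XX}$ is positive definite, and $\boldsymbol\Sigma_{YY}=\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}+\sigma^2\mathbf I$. The attacker knows $\mathbf H$ and $\sigma^2>0$. The columns of $\mathbf B\in\mathbb R^{m\times n}$ form an orthonormal basis of the range of $\mathbf H$. Logarithms are natural.

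### B. Stealth Attacks over a Finite Horizon

An attack produces compromised measurements $Y_{A,1:T}$. Its data integrity cost is the $T$-step version of the cost in [3], [5]:

$$F_T=I(X_{1:T};Y_{A,1:T})+D\big(P_{Y_{A,1:T}}\,\|\,P_{Y^m}^{\otimes T}\big).$$

The attacker's signal is an arbitrary randomized function of $k$ i.i.d. training samples, and it is independent of the current states and noise. The distributions in $F_T$ average over the training samples, which the operator does not see. We consider two attackers.

1. The *additive* attacker of [5] holds past states and injects $A_{1:T}$, so that $Y_A=\mathbf HX+Z+A$. With perfect knowledge its cost per step is $F^\star=\frac12\operatorname{tr}(\boldsymbol\Sigma_{YY}^{-1}\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T})$. Its *excess cost* is $F_T-TF^\star$. Here we set $\boldsymbol\Sigma=\mathbf B^{\mathsf T}\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}\mathbf B$.
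2. The *overwriting* attacker holds past measurements and substitutes its signal for the current ones, as in a replay attack. The mutual information is zero, and the excess cost is $F_T$. Here we set $\boldsymbol\Sigma=\mathbf B^{\mathsf T}\boldsymbol\Sigma_{YY}\mathbf B$.

## III. Learning Scenario for Finite-Horizon Attacks

### A. Learning Scenario Setting

Let $\mathbf X\in\mathbb R^{n\times k}$ have i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ columns. A *forger* $\delta$ is a randomized map from $\mathbf X$ to $\tilde{\mathbf X}\in\mathbb R^{n\times T}$. Let $Q^\delta_{\boldsymbol\Sigma}$ be the law of $\tilde{\mathbf X}$, let $P_{\boldsymbol\Sigma}=\mathcal N(\mathbf 0,\boldsymbol\Sigma)^{\otimes T}$, and put

$$R(\delta,\boldsymbol\Sigma)=D(Q^\delta_{\boldsymbol\Sigma}\|P_{\boldsymbol\Sigma}).$$

A forger with $\boldsymbol\Sigma$ built into it has zero cost, so a benchmark must withhold something. We withhold only the eigenbasis.

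**Definition 1.** Let $\mathbf O$ be a Haar distributed orthogonal matrix and $\boldsymbol\Sigma_{\mathbf O}=\mathbf O\boldsymbol\Sigma\mathbf O^{\mathsf T}$. The optimal cost is
$$R^\star(\boldsymbol\Sigma)=\inf_\delta\mathbb E\,R(\delta,\boldsymbol\Sigma_{\mathbf O}),$$
where $\delta$ may depend on the eigenvalues of $\boldsymbol\Sigma$ but not on $\mathbf O$.

**Proposition 1.** *Every forger $\delta$ yields an overwriting attack with excess cost $R(\delta,\boldsymbol\Sigma)$, and an additive attack with excess cost at most $R(\delta,\boldsymbol\Sigma)$. Conversely, the excess cost averaged over $\mathbf O$ is at least $R^\star(\boldsymbol\Sigma)$ for every overwriting attack, and at least*
$$R^\star(\boldsymbol\Sigma)-\frac{nT}{2}\log\Big(1+\frac{\sigma^2}{\lambda_{\min}(\boldsymbol\Sigma)}\Big)$$
*for every additive attack.*

*Proof.* The component of a measurement orthogonal to the range of $\mathbf B$ is independent noise with a known law, so it can be simulated. An overwriting attacker can send $\mathbf B\tilde{\mathbf X}$ plus such noise, at cost $R(\delta,\boldsymbol\Sigma)$. Conversely, applying $\mathbf B^{\mathsf T}$ to the output of an overwriting attack gives a forger whose divergence is no larger.

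For an additive attack, $F_T=\mathbb E\,D(P_{Y_{A,1:T}|X_{1:T}}\|P_{Y^m}^{\otimes T})$. Given the states, $Y_A$ is a translate of $A+Z$. Expanding the Gaussian exponent and using $\mathbb EX^n=0$ gives
$$F_T=TF^\star+D(P_{(A+Z)_{1:T}}\|P_{Y^m}^{\otimes T}).$$
Past states are equivalent to $\mathbf X$ because $\mathbf B^{\mathsf T}\mathbf H$ is invertible. Injecting $\mathbf B\tilde{\mathbf X}$ has excess cost at most $R(\delta,\boldsymbol\Sigma)$ by data processing.

For the converse, let $\eta=1+\sigma^2/\lambda_{\min}(\boldsymbol\Sigma)$. Since $\boldsymbol\Sigma\preceq\boldsymbol\Sigma+\sigma^2\mathbf I\preceq\eta\boldsymbol\Sigma$, the density of $\mathcal N(\mathbf 0,\boldsymbol\Sigma+\sigma^2\mathbf I)$ is at most $\eta^{n/2}$ times that of $\mathcal N(\mathbf 0,\eta\boldsymbol\Sigma)$. Hence the cost of the forger $\eta^{-1/2}\mathbf B^{\mathsf T}(A+Z)_{1:T}$, with simulated noise, is at most the excess cost plus $\frac{nT}2\log\eta$. ∎

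For $T\le k$, replay has zero cost. From now on we assume $n\ge2$ and $T>k\ge n+3$, and write

$$a=\frac{k-n-1}{2},\qquad b=\frac{T-n-1}{2},\qquad L=1+\log n.$$

Thus $1\le a<b$ and $a+n\le k$. Asymptotic statements refer to the following regime.

**Regime (A).** As $n\to\infty$, $k/n\to\beta>1$ and $T/n\to\tau\in(\beta,\infty)$. The eigenvalues of $\boldsymbol\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to the law of a random variable $\Lambda$.

The letter $C$ denotes absolute constants. Under (A), it may also depend on the parameters of the regime.

### B. Auxiliary Results from RMT

On the cone $\mathcal C=\{x\in\mathbb R^n:0<x_1<\dots<x_n\}$ define, for $t\ge1$,

$$\Phi_t(x)=t\sum_i\log x_i+\sum_{i<j}\log(x_j-x_i).$$

Draw $\mathbf O$ from the Haar measure, and then draw $\mathbf X$ with covariance $\boldsymbol\Sigma_{\mathbf O}$. Write

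$$\mathbf W=\mathbf X\mathbf X^{\mathsf T}=\mathbf U\operatorname{diag}(\lambda)\mathbf U^{\mathsf T},\qquad \boldsymbol\Theta=\tfrac12\mathbf U^{\mathsf T}\boldsymbol\Sigma_{\mathbf O}^{-1}\mathbf U,\qquad \xi=\nabla\Phi_a(\lambda),$$

with $\lambda\in\mathcal C$. Let $\theta$ be the diagonal of $\boldsymbol\Theta$. It lies in the cube $\mathcal Q=[\frac1{2\lambda_{\max}(\boldsymbol\Sigma)},\frac1{2\lambda_{\min}(\boldsymbol\Sigma)}]^n$.

Given $\mathbf O$, the Wishart density in the coordinates $(\lambda,\mathbf U)$ is [19, Sec. 3.2]

$$Z_k^{-1}\exp\big(\Phi_a(\lambda)-\langle\theta,\lambda\rangle\big),\qquad Z_k=|2\boldsymbol\Sigma|^{k/2}\,\Gamma_n(k/2). \tag{2}$$

Here $\Gamma_n$ is the multivariate gamma function and eigenvectors are taken up to sign. The reference measure is Lebesgue times Haar measure, scaled by a constant depending only on $n$. The law of $(\lambda,\theta)$ given $\mathbf O$ does not depend on $\mathbf O$.

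Define, with $d\mathbf R$ the Haar measure,
$$V(\lambda)=-\log\int\exp\big(-\tfrac12\operatorname{tr}(\mathbf R^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf R\operatorname{diag}(\lambda))\big)\,d\mathbf R .$$
This function is smooth, symmetric, and concave on $\mathbb R^n$, with bounded first and second derivatives. We use two consequences of (2).

First, given $\mathbf X$, the matrix $\mathbf O^{\mathsf T}\mathbf U$ has Haar density $\exp(V(\lambda)-\langle\theta,\lambda\rangle)$. This density is invariant under sign changes of columns, so the entries $\Theta_{ij}$, $i<j$, are conditionally centered and uncorrelated. Moreover,
$$\omega:=\mathbb E[\theta\mid\mathbf X]=\nabla V(\lambda)\in\mathcal Q,$$
and $\omega_1\ge\dots\ge\omega_n$ by symmetry and concavity of $V$. Conditioning also on the output of a forger changes none of this.

Second, $\lambda$ has density proportional to $\exp(\Phi_a-V)$, which vanishes on the boundary of $\mathcal C$ and decays exponentially. Integration by parts gives the Stein–Haff identity

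$$\mathbb E\langle\omega-\xi,h(\lambda)\rangle=\mathbb E\operatorname{div}h(\lambda) \tag{3}$$

for every smooth $h:\mathbb R^n\to\mathbb R^n$ with bounded first derivatives.

We also use the standard operator norm bound $\mathbb E\|\boldsymbol\Sigma_{\mathbf O}^{-1/2}\mathbf X\|^{2p}\le C_pk^p$ [20, Sec. 4.4], and the following theorem.

**Theorem 1** ([13, Theorems 1.1 and 1.5 and Eq. (2)]). *Under (A), the empirical eigenvalue distribution of $\mathbf W/k$ converges almost surely to a continuous distribution function $\mathsf F$, determined by $\beta$ and the law of $\Lambda$ through the Marčenko–Pastur equation. Its Stieltjes transform $\int(y-z)^{-1}d\mathsf F(y)$ has a limit $\breve m(x)$ as $z$ tends to $x>0$ from the upper half-plane. For every $x>0$, almost surely,*
$$\frac1n\sum_i2\theta_i\mathbf 1_{\{\lambda_i/k\le x\}}\to\int_0^x\psi\,d\mathsf F,\qquad \psi(x)=\frac{\beta-1}{\beta x}-\frac2\beta\operatorname{Re}\breve m(x).$$

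### C. Results for the Logarithmic Potential

For $y\in\mathbb R^n$ put $y_0=0$. For an *edge* $e=(i,j)$ with $0\le i<j\le n$, write $y_e=y_j-y_i=\langle d_e,y\rangle$. Give the edge the weight $c_e=t$ if $i=0$, and $c_e=1$ otherwise. Then $\Phi_t(x)=\sum_ec_e\log x_e$, and

$$\langle\nabla\Phi_t(x),y\rangle=\sum_ec_e\frac{y_e}{x_e},\qquad \mathbf M_t(x):=-\nabla^2\Phi_t(x)=\sum_ec_e\frac{d_ed_e^{\mathsf T}}{x_e^2}\succ0. \tag{4}$$

Let $\mathcal C^*=\{\zeta:\sum_{j\ge i}\zeta_j>0\text{ for all }i\}$, an open convex set containing $\mathcal Q$. Taking $y$ to be a step vector in (4) shows that $\nabla\Phi_t$ maps $\mathcal C$ into $\mathcal C^*$. For $\zeta\in\mathcal C^*$, the strictly concave function $\Phi_t-\langle\zeta,\cdot\rangle$ tends to $-\infty$ at the boundary of $\mathcal C$ and at infinity. Hence $\nabla\Phi_t:\mathcal C\to\mathcal C^*$ is a diffeomorphism.

**Definition 2.** For $\zeta\in\mathcal C^*$, let
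$$\Psi_t(\zeta)=\max_{x\in\mathcal C}\{\Phi_t(x)-\langle\zeta,x\rangle\},$$
with maximizer $x^t(\zeta)=(\nabla\Phi_t)^{-1}(\zeta)$. Define
$$S(\zeta)=\log\frac{Z_T}{Z_k}-\Psi_b(\zeta)+\Psi_a(\zeta),\qquad v(\zeta)=x^b(\zeta)-x^a(\zeta),\qquad J(\zeta)=\frac{|\mathbf M_a(x^a(\zeta))|}{|\mathbf M_b(x^b(\zeta))|}.$$

Differentiation and (4) give

$$\nabla\Psi_t=-x^t,\quad \nabla^2\Psi_t=\mathbf M_t(x^t)^{-1},\quad \partial_t\Psi_t=\sum_i\log x^t_i,\quad \langle\zeta,x^t\rangle=nt+\tbinom n2. \tag{5}$$

In particular $\nabla S=v$.

A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. For such a matrix, the following are equivalent [21, Ch. 6, Theorem 2.3]: all its real eigenvalues are positive; it has an entrywise nonnegative inverse; it maps some positive vector to a positive vector.

**Lemma 1.** *The function $S$ is concave on $\mathcal C^*$. For every $\zeta\in\mathcal C^*$,*
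$$0\le v_1(\zeta)\le\dots\le v_n(\zeta),\qquad 0\le\log J(\zeta)\le3n\sqrt T.$$

*Proof.* Fix $\zeta$, and write $x=x^t(\zeta)$, $w=\partial_tx$, and $\mathbf M=\mathbf M_t(x)$. Differentiating $\nabla\Phi_t(x)=\zeta$ gives $\mathbf Mw=1/x$, where the reciprocal is taken entrywise. Since $\mathbf M$ is a positive definite Z-matrix, $w\ge0$.

Multiplying row $i$ by $x_i^2$ gives $(t\mathbf I+\mathbf L)w=x$, where
$$(\mathbf Lw)_i=\sum_{j\ne i}q_{ij}(w_i-w_j),\qquad q_{ij}=\frac{x_i^2}{(x_i-x_j)^2}.$$
The matrix $\mathbf L$ is a positive diagonal matrix times a graph Laplacian, so its eigenvalues are nonnegative. It annihilates constants. It therefore induces a matrix $\bar{\mathbf L}$ on the increments $(w_l-w_{l-1})_{l=2}^n$, whose eigenvalues are also nonnegative.

Apply $\mathbf L$ to the step vector $(\mathbf 1_{\{i\ge l\}})_i$. The result is $\sum_{j<l}q_{ij}$ for $i\ge l$, and $-\sum_{j\ge l}q_{ij}$ for $i<l$. Both expressions decrease in $i$ on their ranges, so $\bar{\mathbf L}$ is a Z-matrix. Hence $(t\mathbf I+\bar{\mathbf L})^{-1}$ is entrywise nonnegative. The increments of $x$ are positive, so $w$ is nondecreasing. Integrating over $t\in[a,b]$ proves the claim about $v$.

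The total derivative of $\mathbf M$ in $t$ satisfies
$$-\dot{\mathbf M}=-\operatorname{diag}(x_i^{-2})+2\sum_ec_e\frac{w_e}{x_e^3}d_ed_e^{\mathsf T}.$$
This is a symmetric Z-matrix because $w_e\ge0$. Moreover,
$$-\dot{\mathbf M}x=-1/x+2\mathbf Mw=1/x>0 .$$
Thus $-\dot{\mathbf M}\succ0$, and $\mathbf M_b(x^b)\preceq\mathbf M_a(x^a)$. By (5), $\nabla^2S\preceq0$. Also $J\ge1$.

Finally, the leverage scores $p_e=c_ed_e^{\mathsf T}\mathbf M^{-1}d_e/x_e^2$ lie in $[0,1]$ and sum to $n$. Since $\mathbf M\succeq t\operatorname{diag}(x_i^{-2})$, we have $w^{\mathsf T}\mathbf Mw=(1/x)^{\mathsf T}\mathbf M^{-1}(1/x)\le n/t$. Using $c_e\ge1$,
$$-\frac{d}{dt}\log|\mathbf M|\le2\sum_ep_e\frac{w_e}{x_e}\le2\sqrt n\,(w^{\mathsf T}\mathbf Mw)^{1/2}\le\frac{2n}{\sqrt t}.$$
Integration gives $\log J\le4n\sqrt b\le3n\sqrt T$. ∎

The next lemma locates the equilibrium points.

**Lemma 2.** *Let $\zeta\in\mathcal C^*$ and $\kappa=2(a+n)/a^2$.*

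*(a) $x^b_i(\zeta)\le\kappa b\,x^a_i(\zeta)$ for all $i$.*

*(b) If $\zeta$ is nonincreasing, then $\kappa\,\zeta_i\,x_i^a(\zeta)\ge1$ for all $i$.*

*(c) If $\min_i\zeta_i\ge\mu>0$, then $x^t_n(\zeta)\le2(t+n)/\mu$.*

*Proof.* Fix $i$, and write $x=x^a(\zeta)$ and $f=x^b(\zeta)$. Let $h$ vanish before index $i$ and be nonnegative and nonincreasing from $i$ on. We claim that

$$a\sum_{j\ge i}\frac{h_j}{x_j}+\sum_{i\le j<l}\frac{h_l-h_j}{x_l-x_j}\le\mu\sum_jh_j, \tag{6}$$

with $\mu=b/f_i$ in case (a), and $\mu=\zeta_i$ in case (b).

By (4), $\langle\zeta,h\rangle$ is the left-hand side of (6) plus the nonnegative sum $\sum_{1\le j<i\le l}h_l/(x_l-x_j)$. This gives (6) in case (b). In case (a), evaluate (4) at $f$ with $t=b$ to get
$$\langle\zeta,h\rangle\le\frac b{f_i}\sum_jh_j+\sum_{1\le j<i\le l}\frac{h_l}{f_l-f_j}.$$
Lemma 1 gives $f_l-f_j\ge x_l-x_j$, and (6) follows.

Let $G(z)=\sum_{j\ge i}(x_j-z)^{-1}$. Taking $h_j=1$ in (6) gives $G(0)\le\mu n/a$, so some $z\in(0,x_i)$ has $G(z)=2\mu n/a$. Taking $h_j=(x_j-z)^{-1}$ gives
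$$a\,\frac{G(z)-G(0)}z-\frac{G(z)^2}2\le\mu G(z).$$
Since $G(0)\le G(z)/2$, we obtain $a/(2z)\le\mu(a+n)/a$. Hence $\kappa\mu x_i\ge1$, which proves (a) and (b).

For (c), let $x=x^t(\zeta)$ and choose $z>x_n$ with $\sum_j(z-x_j)^{-1}=\mu$. For $h_j=x_j/(z-x_j)$, (4) gives
$$\mu(z\mu-n)\le\langle\zeta,h\rangle\le t\mu+z\mu^2/2 .$$
Hence $z\le2(t+n)/\mu$. ∎

The last lemma rests on the fact that points in equilibrium with a nonincreasing field cannot cluster. It is the reason that Theorem 2 needs no assumption on the spectrum.

**Lemma 3.** *Let $x\in\mathcal C$ have $\nabla\Phi_a(x)$ nonincreasing. If $y$ is nondecreasing and $0\le y_i\le x_i$, then $y^{\mathsf T}\mathbf M_a(x)y\le CnkL^3$.*

*Proof.* Fix a scale $\rho>0$ such that $[\rho,4\rho]$ contains at least two points of $x$. Let $N=N_\rho$ be the number of points in $[\rho/4,8\rho]$. For $l\ge2$, let $s_l=x_l-x_{l-1}$, and let $\chi_l$ be the distance from $[x_{l-1},x_l]$ to the complement of $(\rho/2,6\rho)$. Put $K=\max_l\chi_l/s_l>0$. Every gap inside $[\rho,4\rho]$ then has length at least $\rho/(2K)$. We first show that

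$$K^2\le CN_\rho kL^2. \tag{7}$$

Let $l$ attain the maximum, and write $s=s_l$ and $\chi=\chi_l=Ks\le3\rho$. On either side of this gap, let $\Delta_p$ be the distance from the gap to the $p$-th point beyond its endpoint. If $\Delta_p<\chi$, each of the $p$ intervening gaps has length at least $(\chi-\Delta_p)/K$. In all cases, therefore, $\Delta_p\ge p\chi/(K+p)$, that is,
$$s/\Delta_p\le1/p+1/K .$$

The inequality $\partial_{l-1}\Phi_a(x)\ge\partial_l\Phi_a(x)$, multiplied by $s$, reads
$$2\le\frac{as^2}{x_{l-1}x_l}+\sum_{j\ne l-1,l}\frac{s^2}{(x_{l-1}-x_j)(x_l-x_j)}.$$
A point at distance $\Delta_p$ contributes $\phi(s/\Delta_p)$, where $\phi(u)=u^2/(1+u)$. Since $0\le\phi'(u)\le2u$, this is at most
$$\frac1{p(p+1)}+\frac2{pK}+\frac1{K^2}.$$
The points of $[\rho/4,8\rho]$ on each side thus contribute at most $1-\frac1{N+1}+\frac{2L}K+\frac N{K^2}$. The remaining points and the first term contribute at most $16(a+n)s^2/\rho^2\le144k/K^2$. Hence
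$$\frac2{N+1}\le\frac{4L}K+\frac{146k}{K^2}.$$
So either $K\le4L(N+1)$ or $K^2\le146k(N+1)$. Both imply (7), because $N\le k$.

Now expand $y^{\mathsf T}\mathbf M_a(x)y=\sum_ec_e(y_e/x_e)^2$. The edges $(0,j)$ contribute at most $an$. The pairs with $x_j\ge2x_i$ contribute at most $2n^2$. Every other pair lies in $[\rho,4\rho]$ for some integer power $\rho$ of two. The pairs in this interval contribute at most
$$\Big(\frac{2K}\rho\Big)^2\,4\rho\sum_{i<j}\frac{y_j-y_i}{(j-i)^2}\le64K^2L,$$
because the differences with $j-i=p$ sum to at most $4\rho p$. The lemma follows from (7) and $\sum_\rho N_\rho\le6n$. ∎

## IV. Explicit Expression for the Optimal Data Integrity

### A. Distribution of the Equilibrium Attack

The *equilibrium forger* $\delta^\circ$ computes $f=x^b(\xi)$, which is the unique solution of (1) in $\mathcal C$. This is a smooth convex program in $n$ variables. It then outputs

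$$\tilde{\mathbf X}=\big(\mathbf U\operatorname{diag}(f)\mathbf U^{\mathsf T}\big)^{1/2}\mathbf N,$$

where $\mathbf N$ is an independent, uniformly distributed $n\times T$ matrix with orthonormal rows. The forger uses no knowledge of $\boldsymbol\Sigma$. It is rotation equivariant, so $R(\delta^\circ,\boldsymbol\Sigma_{\mathbf O})=R(\delta^\circ,\boldsymbol\Sigma)$.

For any $n\times T$ matrix $\tilde{\mathbf X}$, let $\tilde\lambda$ be the increasingly ordered eigenvalues of $\tilde{\mathbf W}=\tilde{\mathbf X}\tilde{\mathbf X}^{\mathsf T}$. Let $\tilde u_i$ be corresponding eigenvectors, chosen as a function of $\tilde{\mathbf X}$ alone, and put
$$\tilde\theta_i=\tfrac12\tilde u_i^{\mathsf T}\boldsymbol\Sigma_{\mathbf O}^{-1}\tilde u_i .$$

**Proposition 2.** *For $\tilde\lambda\in\mathcal C$ and $\zeta=\nabla\Phi_b(\tilde\lambda)$, the log-likelihood ratio of the equilibrium forger is*

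$$\ell:=\log\frac{dQ^{\delta^\circ}_{\boldsymbol\Sigma_{\mathbf O}}}{dP_{\boldsymbol\Sigma_{\mathbf O}}}(\tilde{\mathbf X})=S(\zeta)+\langle v(\zeta),\tilde\theta-\zeta\rangle-\log J(\zeta). \tag{8}$$

*In particular,*

$$\ell\ge S(\tilde\theta)-3n\sqrt T. \tag{9}$$

*Proof.* The conditional law of $\tilde{\mathbf X}$ given $\tilde{\mathbf W}$ is the same under both distributions, so it suffices to compare the laws of $\tilde{\mathbf W}$. The map $\lambda\mapsto f$ is a diffeomorphism of $\mathcal C$. It sends $x^a(\zeta)$ to $x^b(\zeta)$ with Jacobian determinant $J(\zeta)$. By (2),
$$\ell=\log\frac{Z_T}{Z_k}+\Phi_a(x^a(\zeta))-\Phi_b(x^b(\zeta))+\langle\tilde\theta,v(\zeta)\rangle-\log J(\zeta).$$
Substituting $\Phi_t(x^t)=\Psi_t(\zeta)+\langle\zeta,x^t\rangle$ gives (8). The first two terms of (8) are a tangent plane of $S$ evaluated at $\tilde\theta$, so Lemma 1 gives (9). ∎

### B. Non-Asymptotic Optimal Data Integrity

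**Theorem 2.** *Let $n\ge2$ and $T>k\ge n+3$. For every positive definite $\boldsymbol\Sigma$,*

$$\mathbb E\,S(\xi)-3n\sqrt T\;\le\;R^\star(\boldsymbol\Sigma)\;\le\;R(\delta^\circ,\boldsymbol\Sigma)\;\le\;\mathbb E\,S(\xi)+C\Big(\frac{k}{k-n-1}\Big)^{4}\frac{nT\,L^{3/2}}{\sqrt k},$$

*where $C$ is an absolute constant. The same inequalities hold with $\mathbb E\,S(\omega)$ in place of $\mathbb E\,S(\xi)$.*

*Proof.* By Lemmas 1 and 2(a), $\lambda_i\le x_i^t(\xi)\le\kappa b\lambda_i$ for $t\in[a,b]$. With (5), this shows that $S(\xi)$ and $v(\xi)$ are integrable. Also $\langle\xi,v(\xi)\rangle=n(b-a)$.

*Converse.* Let $\delta$ be any forger with finite average cost. Its output is absolutely continuous, so $\tilde\lambda\in\mathcal C$ almost surely. Evaluate $\ell$ at this output. By (9), $\ell$ is bounded below, because $\tilde\theta$ lies in the compact set $\mathcal Q$. Nonnegativity of $D(Q^\delta_{\boldsymbol\Sigma_{\mathbf O}}\|Q^{\delta^\circ}_{\boldsymbol\Sigma_{\mathbf O}})$ then gives
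$$\mathbb E\,R(\delta,\boldsymbol\Sigma_{\mathbf O})\ge\mathbb E\,\ell .$$

Condition on $(\mathbf X,\tilde{\mathbf X})$. In (8), only $\tilde\theta$ remains random. With $u_j$ the columns of $\mathbf U$,
$$\mathbb E[\tilde\theta_i\mid\mathbf X,\tilde{\mathbf X}]=\sum_j\langle\tilde u_i,u_j\rangle^2\omega_j .$$
The matrix $(\langle\tilde u_i,u_j\rangle^2)$ is doubly stochastic, $\omega$ is nonincreasing, and $v(\zeta)$ is nondecreasing. Birkhoff's theorem and the rearrangement inequality show that the conditional mean of $\langle v(\zeta),\tilde\theta\rangle$ is at least $\langle v(\zeta),\omega\rangle$. By Lemma 1,
$$\mathbb E[\ell\mid\mathbf X,\tilde{\mathbf X}]\ge S(\zeta)+\langle v(\zeta),\omega-\zeta\rangle-3n\sqrt T\ge S(\omega)-3n\sqrt T .$$
Therefore $R^\star(\boldsymbol\Sigma)\ge\mathbb ES(\omega)-3n\sqrt T$.

Next, concavity of $S$ and (3) with $h=v\circ\nabla V$ give

$$\mathbb ES(\xi)-\mathbb ES(\omega)\le\mathbb E\langle v(\omega),\xi-\omega\rangle=-\mathbb E\operatorname{tr}\big(\nabla^2S(\omega)\nabla^2V(\lambda)\big)\le0, \tag{10}$$

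since both Hessians are negative semidefinite. This proves the lower bound in both forms.

*Achievability.* For $\delta^\circ$ we have $\zeta=\xi$ and $\tilde\theta=\theta$. Write $v=v(\xi)$. By (8) and $J\ge1$,

$$R(\delta^\circ,\boldsymbol\Sigma)\le\mathbb ES(\xi)+\mathbb E\langle\omega-\xi,v\rangle. \tag{11}$$

Let $x=x^a(\omega)$, and use the edge weights for $t=a$. By (4),
$$\mathcal D:=\langle\omega-\xi,\lambda-x\rangle=\sum_ec_e\frac{(\lambda_e-x_e)^2}{\lambda_ex_e}.$$
As a function of $\lambda$, $x$ has divergence $-\operatorname{tr}(\mathbf M_a(x)^{-1}\nabla^2V)\ge0$. Hence (3) gives $\mathbb E\mathcal D\le n$.

All $v_e$ are nonnegative. Discarding the edges with $\lambda_e<x_e$ and applying the Cauchy–Schwarz inequality gives

$$\langle\omega-\xi,v\rangle=\sum_ec_e\frac{v_e}{x_e}\,\frac{\lambda_e-x_e}{\lambda_e}\le\big(v^{\mathsf T}\mathbf M_a(x)v\big)^{1/2}\,\mathcal D^{1/2}. \tag{12}$$

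Let $\Omega=\max_i\omega_i\lambda_i$. By Lemma 2(a) and (b),
$$v_i\le\kappa b\lambda_i\le\kappa^2b\,\Omega\,x_i .$$
Since $\nabla\Phi_a(x)=\omega$ is nonincreasing, Lemma 3 yields
$$v^{\mathsf T}\mathbf M_a(x)v\le C\kappa^4b^2\Omega^2\,nkL^3 .$$
Moreover,
$$2\theta_i\lambda_i=u_i^{\mathsf T}\mathbf W^{1/2}\boldsymbol\Sigma_{\mathbf O}^{-1}\mathbf W^{1/2}u_i\le\|\boldsymbol\Sigma_{\mathbf O}^{-1/2}\mathbf X\|^2,$$
so $\mathbb E\Omega^2\le Ck^2$ by Jensen's inequality. The expectation of (12) is thus at most $C\kappa^2b\,nk^{3/2}L^{3/2}$. Substituting $\kappa\le2k/a^2$ and $b\le T$ in (11) proves the upper bound. By (10), it also holds with $\mathbb ES(\omega)$. ∎

Since $3n\sqrt T\le3nT/\sqrt k$, knowledge of the whole spectrum is worth only $O(L^{3/2}/\sqrt k)$ per state variable and step when $k/n$ is bounded away from one. The cost of $\delta^\circ$ does not depend on $\mathbf O$, so the theorem also holds if Definition 1 uses the worst rotation instead of the average. An operator can evaluate $S(\xi)$ directly on a data set before releasing it.

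### C. Asymptotic Optimal Data Integrity

Assume (A). With $\mathsf F$ and $\psi$ as in Theorem 1, put

$$g(p)=\psi(\mathsf F^{-1}(p)),\qquad \bar\theta_i=\frac n2\int_{(i-1)/n}^{i/n}g(p)\,dp .$$

The $\theta_i$ are bounded and $\mathsf F$ is continuous. Theorem 1 therefore implies that

$$\frac2n\sum_{i\le pn}\theta_i\to\int_0^pg\qquad\text{for every }p\in[0,1]. \tag{13}$$

In particular, $g$ is essentially bounded and bounded away from zero. The next lemma strengthens (13) from partial sums to individual entries.

**Lemma 4.** *Under (A), $\mathbb E\|\theta-\bar\theta\|^2=o(n)$ and $\mathbb E\|\omega-\bar\theta\|^2=o(n)$.*

*Proof.* Let $\partial$ denote differentiation along the rotation of columns $i$ and $j$ of $\mathbf O^{\mathsf T}\mathbf U$. Then
$$\partial\theta_i=2\Theta_{ij},\qquad\partial\theta_j=-2\Theta_{ij},\qquad\partial\Theta_{ij}=\theta_j-\theta_i .$$
Invariance of the Haar measure gives $\mathbb E[\partial\varphi\mid\mathbf X]=2(\lambda_i-\lambda_j)\mathbb E[\varphi\,\Theta_{ij}\mid\mathbf X]$ for smooth $\varphi$. Taking $\varphi=\Theta_{ij}$ yields
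$$|\omega_i-\omega_j|=2|\lambda_i-\lambda_j|\,\mathbb E[\Theta_{ij}^2\mid\mathbf X].$$
Taking $\varphi=\Theta_{ij}(\theta_j-\theta_i)$ and using this identity yields
$$\mathbb E[(\theta_i-\theta_j)^2\mid\mathbf X]\le4\,\mathbb E[\Theta_{ij}^2\mid\mathbf X]+C|\omega_i-\omega_j| .$$

Split the indices into a fixed number $B$ of consecutive blocks of nearly equal size. Let $\Pi$ replace each entry by its block average. A block $I$ contributes $|I|^{-1}\sum_{i<j\in I}(\theta_i-\theta_j)^2$ to $\|\theta-\Pi\theta\|^2$. Since $\sum_j\Theta_{ij}^2\le C$, and $\omega$ is monotone and bounded,
$$\mathbb E\|\theta-\Pi\theta\|^2\le C(B+n/B).$$
By (13), $\mathbb E\|\Pi\theta-\Pi\bar\theta\|^2=o(n)$. Since $g\in L^2(0,1)$, the quantity $\limsup_n\|\Pi\bar\theta-\bar\theta\|^2/n$ tends to zero as $B\to\infty$. This proves the first claim. The second follows by Jensen's inequality. ∎

For $u>1$ define

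$$\mathcal E(u)=\sup_q\Big\{(u-1)\int_0^1\log q(p)\,dp+\int_0^1\!\!\int_0^1\log|q(p)-q(p')|\,dp\,dp'-\int_0^1g(p)q(p)\,dp\Big\},$$

where $q$ ranges over the bounded, nonnegative, nondecreasing functions on $(0,1)$.

**Theorem 3.** *Under (A), both $R^\star(\boldsymbol\Sigma)/n^2$ and $R(\delta^\circ,\boldsymbol\Sigma)/n^2$ converge to*

$$r=\frac12\Big[(\tau-\beta)\,\mathbb E\log\Lambda+\int_\beta^\tau\!\!\int_0^1\log(u-p)\,dp\,du-\mathcal E(\tau)+\mathcal E(\beta)\Big]. \tag{14}$$

*Moreover, $S(\theta)/n^2$ and $S(\omega)/n^2$ converge to $r$ in mean.*

*Proof.* The vectors $\theta$, $\omega$, and $\bar\theta$ lie in a cube whose side is a fixed compact subinterval of $(0,\infty)$. On this cube, Lemma 2(c) gives $0\le v_i\le Cn$, so $S$ is $Cn^{3/2}$-Lipschitz. By Lemma 4 and Theorem 2, it suffices to prove that $S(\bar\theta)/n^2\to r$.

Let $2t/n\to u-1>0$. For $y\in\mathcal C$ put $q_y(p)=y_{\lceil np\rceil}$. Substituting $x=ny$ in Definition 2 gives

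$$\frac2{n^2}\Big[\Psi_t(\bar\theta)-\big(nt+\tbinom n2\big)\log n\Big]=\max_{y\in\mathcal C}\Big\{\frac{2t}n\int\log q_y+\frac1{n^2}\sum_{i\ne j}\log|y_i-y_j|-\int gq_y\Big\}. \tag{15}$$

We show that (15) tends to $\mathcal E(u)$.

For the upper bound, the maximizers are uniformly bounded by Lemma 2(c). Along a subsequence attaining the upper limit, Helly's theorem gives $q_y\to q$ almost everywhere. Replace both logarithms by $\max(\log,-M)$, which can only increase the expression. Then let $n\to\infty$, noting that the missing diagonal terms contribute $O(M/n)$. Letting $M\to\infty$ shows that the upper limit is at most $\mathcal E(u)$.

For the lower bound, take any admissible $q$ with a finite objective value. Let $y$ consist of the sorted values of $q$ at $n$ independent uniform points. These values are positive and distinct almost surely, and $\mathbb E\int|q_y-q|\to0$. The expectation of the expression in braces therefore converges to the objective value of $q$. Hence the lower limit is at least $\mathcal E(u)$.

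Finally, $\Gamma_n(s/2)$ is proportional to $\prod_{i=1}^n\Gamma(\frac{s-i+1}2)$, and $(\log\Gamma)'(z)=\log z+O(1/z)$. Integrating over $s\in[k,T]$ gives

$$\frac2{n^2}\Big[\log\frac{Z_T}{Z_k}-\frac{n(T-k)}2\log n\Big]\to(\tau-\beta)\,\mathbb E\log\Lambda+\int_\beta^\tau\!\!\int_0^1\log(u-p)\,dp\,du. \tag{16}$$

Apply (15) with $t=a$ and $t=b$. The terms in $\log n$ cancel in $S(\bar\theta)$, which gives (14). ∎

To compare (14) with the construction of [5], put

$$r_{\rm sc}(u)=\tfrac12\Big[1+(u-1)\log\Big(1-\frac1u\Big)\Big]\le\frac1{2u},\qquad r_\infty=\tfrac12\Big[\mathbb E\log\Lambda+\int_0^1\log g\Big].$$

The number $r_{\rm sc}(\beta)$ is the limit of $\frac1n\mathbb E\,D(\mathcal N(\mathbf 0,\mathbf W/k)\|\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf O}))$. It is the ergodic excess cost per state variable of the sample covariance attack in the noiseless limit. The number $r_\infty$ is the corresponding quantity for oracle nonlinear shrinkage [14].

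**Corollary 1.** *Under (A),*

$$(\tau-\beta)r_\infty-\int_\beta^\tau r_{\rm sc}(u)\,du\;\le\;r\;\le\;(\tau-\beta)r_\infty . \tag{17}$$

*Moreover, $r>0$ if and only if $\Lambda$ is not almost surely constant.*

*Proof.* For the upper bound, replay the $k$ samples and then draw $T-k$ conditionally independent samples from $\mathcal N(\mathbf 0,\mathbf U\operatorname{diag}(2\omega)^{-1}\mathbf U^{\mathsf T})$. By the chain rule, the average cost is
$$\frac{T-k}2\Big[\log|\boldsymbol\Sigma|+\mathbb E\sum_i\log2\omega_i\Big].$$
By Lemma 4, this is $n^2[(\tau-\beta)r_\infty+o(1)]$.

For the lower bound, (5) and the inequality of arithmetic and geometric means give
$$\partial_t\Psi_t(\bar\theta)\le n\log(2t+n-1)-\sum_i\log2\bar\theta_i .$$
Integrate over $[a,b]$, and use (16) and the identity $2r_{\rm sc}(u)=\log u-\int_0^1\log(u-p)\,dp$.

If $\Lambda$ is constant, independent samples from $\mathcal N(\mathbf 0,\Lambda\mathbf I)$ have cost $o(n^2)$, so $r=0$.

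Suppose now that $\Lambda$ is not constant and that $r=0$. Fix the covariance to be $\boldsymbol\Sigma=\operatorname{diag}(\gamma)$, and let $\tilde{\mathbf X}$ be the output of $\delta^\circ$. Talagrand's transportation inequality [22] provides a coupling with $\mathbf X'\sim P_{\boldsymbol\Sigma}$ such that
$$\mathbb E\|\tilde{\mathbf X}-\mathbf X'\|_F^2\le2\|\boldsymbol\Sigma\|\,R(\delta^\circ,\boldsymbol\Sigma)=o(n^2).$$
Put $\mathbf W'=\mathbf X'\mathbf X'^{\mathsf T}$. Lemma 2(a) gives $\|\tilde{\mathbf W}\|\le C\|\mathbf W\|$, so $\|\tilde{\mathbf W}\|/n$ and $\|\mathbf W'\|/n$ have bounded moments of every order. The quantity $\|\tilde{\mathbf W}-\mathbf W'\|_F$ is bounded both by $(\|\tilde{\mathbf X}\|+\|\mathbf X'\|)\|\tilde{\mathbf X}-\mathbf X'\|_F$ and by $\sqrt n(\|\tilde{\mathbf W}\|+\|\mathbf W'\|)$. The first bound shows that it is $o(n^{3/2})$ in probability, and the second gives uniform integrability. Hence

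$$\mathbb E\|\tilde{\mathbf W}-\mathbf W'\|_F^2=o(n^3). \tag{18}$$

By equivariance under sign changes, $\mathbb E\tilde{\mathbf W}=T\operatorname{diag}(\tilde\gamma)$ for some $\tilde\gamma$. By (18), $\|\tilde\gamma-\gamma\|^2=o(n)$.

Now rotate $\boldsymbol\Sigma$ in the $(i,j)$ plane. The score of this family at angle zero is $(\gamma_i-\gamma_j)W_{ij}/(\gamma_i\gamma_j)$, and $\mathbb EW_{ij}^2=k\gamma_i\gamma_j$. By equivariance, the derivative of $\mathbb E\tilde W_{ij}$ is $T(\tilde\gamma_i-\tilde\gamma_j)$. For $\gamma_i\neq\gamma_j$, the Cramér–Rao inequality gives
$$\mathbb E\tilde W_{ij}^2\ge\frac{T^2}k\gamma_i\gamma_j\Big(\frac{\tilde\gamma_i-\tilde\gamma_j}{\gamma_i-\gamma_j}\Big)^2,\qquad\text{whereas}\qquad\mathbb E(W'_{ij})^2=T\gamma_i\gamma_j .$$
Since $\Lambda$ is not constant, the ratio in parentheses is $1+o(1)$ for a positive fraction of all pairs. Since $\tau>\beta$, each such pair has $\mathbb E(\tilde W_{ij}-W'_{ij})^2$ at least a constant times $n$. This contradicts (18). ∎

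By (17), $r/\tau\to r_\infty$ as $\tau\to\infty$. The shrinkage loss is therefore the optimal long-run cost per step over all forgers, including non-Gaussian and temporally dependent ones.

## V. Error Exponent of Attack Detection

For overwriting attacks, $r$ has a direct meaning for the operator. The operator knows the true covariance and $k$. It projects the received measurements by $\mathbf B^{\mathsf T}$ to obtain $\tilde{\mathbf X}$, computes $\tilde\theta$, and raises an alarm when

$$S(\tilde\theta)\ge s. \tag{19}$$

This test does not depend on the attack construction. It uses the sample eigenvalues only to order the eigenvectors.

**Theorem 4.** *Consider overwriting attacks.*

*(a) For $n\ge2$ and $T>k\ge n+3$, the false alarm probability of (19) is at most $\exp(-s+3n\sqrt T)$.*

*(b) Under (A), let $\epsilon>0$ and $s=n^2(r-\epsilon)$. The probability of detection of (19), averaged over $\mathbf O$, tends to one uniformly over all attacks.*

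*(c) Under (A), let $\epsilon>0$. Every sequence of tests with false alarm probability at most $\exp(-n^2(r+\epsilon))$ detects the equilibrium attack with probability tending to zero.*

*Proof.* (a) Under normal operation $\mathbb E\exp(\ell)=1$. Apply (9) and Markov's inequality.

(b) As in Proposition 1, $\tilde{\mathbf X}$ is the output of a forger. By concavity,
$$S(\tilde\theta)\ge S(\omega)+\langle v(\tilde\theta),\tilde\theta-\omega\rangle .$$
The vector $v(\tilde\theta)$ is nonnegative, nondecreasing, and bounded by $Cn$. Summation by parts gives

$$S(\tilde\theta)\ge S(\omega)-Cn\max_l\Big(\sum_{j\ge l}(\omega_j-\tilde\theta_j)\Big)_+ . \tag{20}$$

Fix $l$, and let $\mathbf P=\mathbf U^{\mathsf T}(\sum_{j\ge l}\tilde u_j\tilde u_j^{\mathsf T})\mathbf U$. This is a projection of rank $n-l+1$ determined by $(\mathbf X,\tilde{\mathbf X})$, and
$$\sum_{j\ge l}\tilde\theta_j=\operatorname{tr}(\mathbf P\boldsymbol\Theta)=\sum_iP_{ii}\omega_i+\sum_iP_{ii}(\theta_i-\omega_i)+2\sum_{i<j}P_{ij}\Theta_{ij}.$$

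The first term is at least $\sum_{j\ge l}\omega_j$, because $\omega$ is nonincreasing and the $P_{ii}\in[0,1]$ sum to $n-l+1$. The second is at most $\sqrt n\|\theta-\omega\|$ in absolute value, which has mean $o(n)$ by Lemma 4. The third has second moment at most $C\,\mathbb E\|\mathbf P\|_F^2\le Cn$, because the $\Theta_{ij}$ are bounded and conditionally centered and uncorrelated.

The partial sums in (20) change by at most $C$ when $l$ changes by one. A union bound over a fixed, arbitrarily fine grid of values of $l/n$ shows that the maximum is $o(n)$ in probability. None of these estimates depends on the forger. Since $S(\omega)/n^2\to r$ by Theorem 3, (b) follows.

(c) Under the equilibrium attack, $\ell-S(\theta)+3n\sqrt T$ is nonnegative by (9), and it has mean $o(n^2)$ by Theorem 3. Hence $\ell/n^2\to r$ in probability. The measurement components orthogonal to $\mathbf B$ are independent of $\tilde{\mathbf X}$ and have the same law under both hypotheses. A test with false alarm probability $\alpha$ therefore has detection probability at most
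$$\alpha\exp\big(n^2(r+\epsilon/2)\big)+\mathbb P\big[\ell>n^2(r+\epsilon/2)\big],$$
which tends to zero. ∎

Together with Corollary 1, this locates a sharp transition in regime (A) for every spectrum that is not asymptotically flat. An overwriting attacker is undetectable for $k$ steps. After $(1+\epsilon)k$ steps, every such attacker is detected with probability tending to one, at a false alarm probability that is exponentially small in $n^2$. This remains true for the training size $\beta=10$ discussed in [5].

## VI. Conclusion

The learning requirements of stealth attacks have been characterized over all attack constructions and as a function of the attack duration. One concave function $S$ describes the solution. Its gradient gives the optimal displacement of the sample eigenvalues. Its value on the training data gives the optimal cost, and its value on the received data gives the optimal detector.

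The results assume Gaussian states, training data that are hidden from the operator, and an attacker without prior knowledge of the eigenbasis. Two cases remain open. The first is $k\le n$, where the sample covariance matrix does not determine an equilibrium problem of the form (1). The second is the exact cost of additive attacks at low signal-to-noise ratio, where the bounds of Proposition 1 do not meet.
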